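\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\No}[1]{\|#1\|}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}

\title{Linear contracts for competitive interacting Agents:\\ a proof without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elie and Possama\"i considered a Principal and several competing Agents, all with exponential utility. They found that a linear contract is optimal under moral hazard when the drift and the costs do not depend on the output and performances are compared linearly. We give a short proof based on It\^o's representation theorem, Girsanov's theorem and Jensen's inequality. It needs no dynamic programming, BSDEs, BMO martingales or Lagrange multipliers, and it removes the reverse H\"older restriction on Nash equilibria. Like the original argument, it requires that the static optimizers be admissible and that the Agents play the recommended equilibrium. We give sufficient conditions for each requirement, and show that neither can simply be dropped. The same method yields the correspondence between equilibria and quadratic BSDEs, for admissible efforts and under a growth condition.
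\end{abstract}

\noindent\textit{AMS 2020 subject classification:} 91B41, 91A15, 93E20\\
\textit{JEL classification:} C61, C73, D82

\section{Introduction}

Pay schemes used in practice are often linear in performance, although an employer could write far more elaborate ones. Holmstr\"om and Milgrom \cite{hm} gave the classical explanation. If an Agent controls the drift of a Brownian output and both parties have exponential utility, then the past has no bearing on the trade-off between insurance and incentives, and the Principal gains nothing by conditioning on it. Sch\"attler and Sung \cite{ss} developed this model by martingale methods, and Koo, Shim and Sung \cite{koo} carried it over to teams.

\vspace{0.5em}
Elie and Possama\"i \cite{ep} treated Agents who can act on each other's projects and who care about their relative performance. Their main result, Theorem 4.2,\footnote{All numbers and comments concerning \cite{ep} refer to the arXiv version of May 2016.} identifies an optimal linear contract under moral hazard, for output-independent coefficients and linear comparisons. Its proof goes through their Theorem 4.1, which relates Nash equilibria satisfying a reverse H\"older inequality to a system of quadratic backward stochastic differential equations (BSDEs). That step uses the dynamic programming principle, the aggregation of supermartingale systems and the theory of BMO martingales. The Principal's problem is then solved with BMO estimates and Lagrange multipliers.

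\vspace{0.5em}
Later work has widened the scope of this approach. Hern\'andez-Santib\'a\~nez \cite{hs} extends the dynamic programming method of Cvitani\'c, Possama\"i and Touzi \cite{cpt} to several Agents and to jumps, under moment conditions on the Agents' value functions. For one Agent and exponential utilities, Huang and Touzi \cite{ht} reduce the Principal's problem to a single quadratic BSDE. In the absence of moral hazard, Martin and R\'eveillac \cite{mr} obtain the optimal contract directly from an inequality of H\"older type.

\vspace{0.5em}
Our purpose is to prove the main result of \cite{ep} without solving any Agent's control problem. We fix a contract and an effort, and represent each Agent's certainty equivalent along that effort only. If an Agent fails to maximize his Hamiltonian on a set of positive measure, we change his action on that set. Neither idea is ours. The representation by certainty equivalents goes back to \cite{hm,ss}. Representing the payoff along a given strategy and then testing a deviation is the argument of Sannikov \cite{san1,san2} for time-additive utilities.

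\vspace{0.5em}
What we add is the observation that the two estimates required here need no integrability beyond that in the definition of the model. To show that a deviation is profitable, one needs a stochastic exponential to have mean \emph{at most} one, which is always true. To bound the Principal's utility, one needs another exponential to have mean \emph{exactly} one. This follows because a certainty equivalent lies below the conditional mean. Both facts are in Lemma \ref{lem}, and each remaining step is an application of that lemma.

\vspace{0.5em}
The resulting Theorem \ref{main} compares the linear contract with every Nash equilibrium of every contract having all exponential moments. It uses no convexity or differentiability. Two requirements are implicit in \cite{ep} and explicit here. First, the static optimizers defining the contract must be admissible. We verify this for closed action sets under bounds that are uniform in time. Second, the Agents must play the recommended equilibrium. Within the class of equilibria used in \cite{ep}, we prove that this is automatic under a Lipschitz condition, and we show that the result is false for an arbitrary selection rule.

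\vspace{0.5em}
Section \ref{s2} recalls the model. Section \ref{s3} proves the lemma and an upper bound for the Principal, which settles the first-best problem in passing. Section \ref{s4} completes the proof of the main theorem. Section \ref{s5}, on BSDEs and on equilibrium selection, is not needed for that proof.

\vspace{1em}
\noindent{\bf Notations:} The coordinates of $x\in\R^N$ are $x^i$, and $\bar x^{-i}$ is the average of the $x^j$, $j\ne i$ (zero if $N=1$). The vector $\1_N$ has all coordinates equal to one. For an $N\times N$ matrix $a$, we write $a^i$ for its $i$th column and $u\otimes_i a$ for the matrix obtained by replacing this column by $u$. Euclidean norms are denoted by $|\cdot|$ and stochastic exponentials by $\Ec$. The constant $C$ may change from line to line.

\section{Formulation of the problem}\label{s2}

\subsection{The output and the admissible efforts}

Let $W$ be an $N$-dimensional Brownian motion on $[0,T]$ under $\P$, with completed natural filtration $(\Fc_t)$. All processes are progressively measurable, and ``a.e.'' refers to $dt\otimes d\P$. We denote by $M^\phi$ the space of $\Fc_T$-measurable variables $G$ with $\E[e^{q|G|}]<\infty$ for all $q>0$. The output is $X_t:=\int_0^t\Sigma_s\,dW_s$.

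Agent $i$ acts in a non-empty set $A^i\subset\R^N$, and $A$ is the set of matrices $a$ with $a^i\in A^i$ for all $i$. The remaining data are a drift $b(t,a,x)\in\R^N$, costs $k^i(t,a^i,x)\geq0$ and comparison maps $\Gamma_i(x)\in\R$. The following is always in force.

\begin{Assumption}\label{a1}
All the data are Borel. The deterministic map $\Sigma$ is bounded and each $\Sigma_t$ is invertible. The maps $b$ and $k^i$ are continuous in the action, and the $\Gamma_i$ have linear growth.
\end{Assumption}

We abbreviate $b_t(a):=b(t,a,X_t)$ and $k^i_t(u):=k^i(t,u,X_t)$. For an $A$-valued process $a$, let
$$\theta^a_t:=\Sigma_t^{-1}b_t(a_t),\qquad D^a:=\Ec\Big(\int_0^\cdot\theta^a_s\cdot dW_s\Big),\qquad K^i_t(a):=\int_0^tk^i_s(a^i_s)\,ds.$$
The effort $a$ is admissible, written $a\in\Ac$, if $\int_0^T|\theta_t^a|^2dt<\infty$ a.s., $D^a$ is a martingale with $\E[(D_T^a)^{1+\eps}]<\infty$ for some $\eps>0$, and $\int_0^Tb_t(a_t)dt$ and the $K^i_T(a)$ belong to $M^\phi$. Under $d\P^a:=D^a_T\,d\P$, the process $W^a:=W-\int_0^\cdot\theta^a_sds$ is then a Brownian motion, and
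\begin{equation}\label{dyn}
dX_t=b_t(a_t)\,dt+\Sigma_t\,dW^a_t.
\end{equation}
We write $\E^a$ and $\E^a_t$ for expectation and $\Fc_t$-conditional expectation under $\P^a$. By H\"older's inequality, elements of $M^\phi$ have all exponential moments under $\P^a$ too. Note also that $\sup_t|X_t|\in M^\phi$.

\subsection{The objectives of the Agents and of the Principal}

A contract is a vector $\xi$ of payments $\xi^i\in M^\phi$. The net gain of Agent $i$ is
$$G^i(\xi,a):=\xi^i+\Gamma_i(X_T)-K^i_T(a).$$
The Agents and the Principal have exponential utilities with risk aversions $R_i>0$ and $R_P>0$. We express their objectives through the certainty equivalent $c^a_R(G):=-\frac1R\log\E^a[e^{-RG}]$, setting
$$c_i(\xi,a):=c^a_{R_i}\big(G^i(\xi,a)\big),\qquad c_P(\xi,a):=c^a_{R_P}\big((X_T-\xi)\cdot\1_N\big).$$
Given reservation utilities $\underline U^i<0$, the participation constraints read
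\begin{equation}\label{part}
c_i(\xi,a)\geq L^i:=-\log(-\underline U^i)/R_i,\qquad 1\leq i\leq N.
\end{equation}
The setting in which \cite{ep} obtains linear contracts is the following.

\begin{Assumption}\label{a2}
The maps $b$ and $k^i$ do not depend on $x$, and $\Gamma_i(x)=\gamma_i(x^i-\bar x^{-i})$ for constants $\gamma_i$.
\end{Assumption}

In this case $x\cdot\1_N+\sum_i\Gamma_i(x)=p\cdot x$, where $p^i:=1+\gamma_i-\bar\gamma^{-i}$.

\section{The first-best problem}\label{s3}

\subsection{A lemma on certainty equivalents}

Fix $a\in\Ac$ and $R>0$. We say that a process $V$ has \emph{characteristics} $(y,Z,\delta)$ for $(a,R)$ if $y\in\R$, $\int_0^T(|\Sigma_t^\top Z_t|^2+|\delta_t|)dt<\infty$ a.s., and
$$V_t=y+\int_0^tZ_s\cdot\Sigma_s\,dW^a_s+\int_0^t\Big(\frac R2|\Sigma_s^\top Z_s|^2+\delta_s\Big)ds.$$

\begin{Lemma}\label{lem}
$(i)$ For $G\in M^\phi$, the process $V_t:=-\frac1R\log\E^a_t[e^{-RG}]$ has characteristics $(c^a_R(G),Z,0)$ for some $Z$, and $V_t\leq\E^a_t[G]$.

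\noindent Now let $V$ be any process with characteristics $(y,Z,\delta)$.

\noindent $(ii)$ If $\delta\geq0$, then $c^a_R(V_T)\geq y$, strictly unless $\delta=0$ a.e.

\noindent $(iii)$ Suppose that $\delta\leq0$, and that either $Z$ is deterministic or $V_t\geq-\E^a_t[\Lambda]$ for some $\Lambda\in M^\phi$ and all $t$. Then $c^a_R(V_T)\leq y$. If moreover $\delta=0$, then $V_t=-\frac1R\log\E^a_t[e^{-RV_T}]$.
\end{Lemma}

\begin{proof}
$(i)$ By It\^o's representation theorem under $\P$, the positive martingale $\E[D^a_Te^{-RG}|\Fc_t]$ equals $e^{-RV_0}\Ec(\int\eta\cdot dW)_t$ for some $\eta$. Dividing by $D^a_t$ and using Bayes' formula gives
$$e^{-RV_t}=e^{-RV_0}\,\Ec\Big(\int(\eta-\theta^a)\cdot dW^a\Big)_t.$$
Define $Z$ by $R\Sigma^\top Z=\theta^a-\eta$ and take logarithms. The bound on $V_t$ is Jensen's inequality.

For the other two parts, consider the positive $\P^a$-local martingale
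$$S_t:=\Ec\Big(-R\int Z\cdot\Sigma\,dW^a\Big)_t=e^{-R(V_t-y)}\,e^{R\int_0^t\delta_sds}.$$

$(ii)$ We have $\E^a[e^{-R(V_T-y)}]\leq\E^a[S_T]\leq1$, and the first inequality is strict unless $\delta=0$ a.e.

$(iii)$ If $Z$ is deterministic, $S$ is a martingale. In the other case, Jensen's inequality gives $S_t\leq e^{Ry}\E^a_t[e^{R\Lambda}]$, so $S$ is of class (D) and is again a martingale. Hence $\E^a[e^{-R(V_T-y)}]\geq\E^a[S_T]=1$. When $\delta=0$, the last claim is the martingale property of $S$.
\end{proof}

Given a contract $\xi$ and $a\in\Ac$, we denote by $V^i$ and $Z^i$ the processes provided by $(i)$ for $G=G^i(\xi,a)$ and $R=R_i$. We call the matrix $Z$ with columns $Z^i$ the \emph{exposure} of $(\xi,a)$.

\subsection{An upper bound for the Principal}

Let Assumption \ref{a2} hold. For a matrix $z$ and $a\in A$, define the surplus net of risk premia
$$\beta_t(z,a):=p\cdot b_t(a)-\sum_{i=1}^N\Big(k^i_t(a^i)+\frac{R_i}2|\Sigma_t^\top z^i|^2\Big)-\frac{R_P}2\big|\Sigma_t^\top(p-z\1_N)\big|^2.$$

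\begin{Proposition}\label{bound}
Let Assumption \ref{a2} hold and let $Z$ be the exposure of $(\xi,a)$. If $m$ is a deterministic integrable function with $\beta_t(Z_t,a_t)\leq m_t$ a.e., then
$$c_P(\xi,a)+\sum_{i=1}^Nc_i(\xi,a)\leq\int_0^Tm_t\,dt.$$
Equality holds if $\beta_t(Z_t,a_t)=m_t$ a.e.
\end{Proposition}

\begin{proof}
The process
$$V_t:=p\cdot X_t-\sum_i\big(V^i_t+K^i_t(a)\big)+\int_t^Tm_s\,ds$$
ends at $(X_T-\xi)\cdot\1_N$. By \eqref{dyn}, its characteristics for $(a,R_P)$ are
$$\Big(\int_0^Tm_t\,dt-\sum_ic_i(\xi,a),\quad p-Z\1_N,\quad \beta(Z,a)-m\Big).$$
Since $k^i\geq0$, Lemma \ref{lem}$(i)$ gives $V^i_t+K^i_t(a)\leq\E^a_t[\xi^i+\Gamma_i(X_T)]$. Lemma \ref{lem}$(iii)$ therefore applies with
$$\Lambda:=|p|\sup_t|X_t|+\sum_i\big(\xi^i+\Gamma_i(X_T)\big)+\int_0^T|m_t|\,dt.$$
The case of equality follows from Lemma \ref{lem}$(ii)$.
\end{proof}

\subsection{Linear contracts}

A \emph{plan} is a pair $(z^\star,a^\star)$ of deterministic matrix-valued functions with $a^\star\in\Ac$ and $\int_0^T|\Sigma_t^\top z^\star_t|^2dt<\infty$. Its linear contract is
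\begin{equation}\label{lin}
\xi^{\star i}:=L^i-\Gamma_i(X_T)+\int_0^Tz^{\star i}_t\cdot\big(dX_t-b_t(a^\star_t)dt\big)+\int_0^T\Big(k^i_t(a^{\star i}_t)+\frac{R_i}2|\Sigma_t^\top z^{\star i}_t|^2\Big)dt.
\end{equation}
This variable is Gaussian under $\P$, hence in $M^\phi$. By construction, $G^i(\xi^\star,a^\star)$ is the terminal value of the process with characteristics $(L^i,z^{\star i},0)$ for $(a^\star,R_i)$. By Lemma \ref{lem}$(iii)$, the exposure of $(\xi^\star,a^\star)$ is $z^\star$. Together with Proposition \ref{bound}, this gives
\begin{equation}\label{val}
c_i(\xi^\star,a^\star)=L^i,\qquad c_P(\xi^\star,a^\star)=\int_0^T\beta_t(z^\star_t,a^\star_t)\,dt-\sum_iL^i.
\end{equation}

Let $1/\rho:=1/R_P+\sum_i1/R_i$. By the Cauchy--Schwarz inequality, $\beta_t(\cdot,a)$ is maximal at $z^i=\rho p/R_i$. Comparing \eqref{val} with Proposition \ref{bound}, we recover the contract of \cite[Theorem 3.3]{ep}.

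\begin{Theorem}\label{fb}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $a^\star\in\Ac$ is deterministic and that $a^\star_t$ maximizes $p\cdot b_t(a)-\sum_ik^i_t(a^i)$ over $A$ for almost every $t$. With $z^{\star i}:=\rho p/R_i$, the pair $(\xi^\star,a^\star)$ maximizes $c_P$ among all pairs satisfying \eqref{part}.
\end{Theorem}

\section{The second-best problem}\label{s4}

An effort $a\in\Ac$ is a \emph{Nash equilibrium} for $\xi$ if, for each $i$, we have $c_i(\xi,\tilde a)\leq c_i(\xi,a)$ whenever $\tilde a\in\Ac$ differs from $a$ only in column $i$. The Principal now maximizes $c_P(\xi,a)$ over the pairs satisfying \eqref{part} in which $a$ is a Nash equilibrium for $\xi$.

\subsection{Nash equilibria for the Agents}

This subsection does not use Assumption \ref{a2}. For $v\in\R^N$, set $h^i_t(v,a):=v\cdot b_t(a)-k^i_t(a^i)$. The equilibria of the static game associated with a matrix $z$ form the set
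$$A^\star_t(z):=\big\{a\in A:\ h^i_t(z^i,u\otimes_ia)\leq h^i_t(z^i,a)\text{ for all $i$ and all $u\in A^i$}\big\}.$$
Let $a,\tilde a\in\Ac$, and let $V$ have characteristics $(y,Z^i,0)$ for $(a,R_i)$, with $V_T=G^i(\xi,a)$. Then $V+K^i(a)-K^i(\tilde a)$ ends at $G^i(\xi,\tilde a)$. By \eqref{dyn}, its characteristics for $(\tilde a,R_i)$ are
\begin{equation}\label{dev}
\big(y,\ Z^i,\ h^i(Z^i,\tilde a)-h^i(Z^i,a)\big).
\end{equation}

\begin{Proposition}\label{nash}
If $a$ is a Nash equilibrium for $\xi$, with exposure $Z$, then $a_t\in A^\star_t(Z_t)$ a.e.
\end{Proposition}

\begin{proof}
Fix $i$, $u\in A^i$ and $n\geq1$. Put $\hat a:=u\otimes_ia$ and
$$B:=\Big\{h^i(Z^i,\hat a)>h^i(Z^i,a),\ \ |\theta^{\hat a}-\theta^a|+|k^i(u)-k^i(a^i)|\leq n\Big\}\subset[0,T]\times\Omega.$$
Let $\tilde a$ equal $\hat a$ on $B$ and $a$ elsewhere.

This effort is admissible. Indeed, $\theta^a$, the drift and the cost change by bounded amounts. In particular $H:=D^{\tilde a}_T/D^a_T=\Ec(\int(\theta^{\tilde a}-\theta^a)\cdot dW^a)_T$ has mean one and all moments under $\P^a$. So $\E[D^{\tilde a}_T]=1$, and
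$$\E\big[(D^{\tilde a}_T)^{1+\eps/2}\big]^2\leq\E\big[(D^a_T)^{1+\eps}\big]\,\E^a\big[H^{2+\eps}\big]<\infty.$$

Apply \eqref{dev} to $V^i$. The third characteristic is positive on $B$ and zero elsewhere. If $B$ were not null, Lemma \ref{lem}$(ii)$ would give $c_i(\xi,\tilde a)>c_i(\xi,a)$. Hence $B$ is null. Let $n$ run through the integers and $u$ through a countable dense subset of $A^i$, and conclude by continuity in $u$.
\end{proof}

\subsection{Solving the Principal problem}

Let Assumption \ref{a2} hold, and let $(z^\star,a^\star)$ be a plan which, for almost every $t$, solves the static problem
\begin{equation}\label{static}
\beta^\star_t:=\max\big\{\beta_t(z,a):\ z\in\R^{N\times N},\ a\in A^\star_t(z)\big\}.
\end{equation}
By Proposition \ref{nash}, every Nash equilibrium of every contract satisfies $\beta_t(Z_t,a_t)\leq\beta^\star_t$ a.e. So Proposition \ref{bound} applies with $m=\beta^\star$, and \eqref{val} shows that $(\xi^\star,a^\star)$ attains the bound.

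It remains to see that $a^\star$ is a Nash equilibrium for $\xi^\star$. If Agent $i$ alone deviates to $\tilde a$, then \eqref{dev} holds with $y=L^i$ and $Z^i=z^{\star i}$. The third characteristic is non-positive because $a^\star_t\in A^\star_t(z^\star_t)$. Lemma \ref{lem}$(iii)$ gives $c_i(\xi^\star,\tilde a)\leq L^i$. This proves the main theorem.

\begin{Theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $(z^\star,a^\star)$ be any plan solving \eqref{static} for almost every $t$, and let $\xi^\star$ be its linear contract \eqref{lin}. Then every contract $\xi$ and every Nash equilibrium $a$ for $\xi$ satisfy
\begin{equation}\label{front}
c_P(\xi,a)+\sum_{i=1}^Nc_i(\xi,a)\leq\int_0^T\beta^\star_t\,dt.
\end{equation}
The effort $a^\star$ is a Nash equilibrium for $\xi^\star$, gives each Agent his reservation utility, and achieves equality. Hence $(\xi^\star,a^\star)$ solves the second-best problem, and the Principal's expected utility is
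$$-\prod_{i=1}^N(-\underline U^i)^{-R_P/R_i}\exp\Big(-R_P\int_0^T\beta^\star_t\,dt\Big).$$
\end{Theorem}

Such plans exist under the conditions of \cite{ep}, provided that the action sets are closed and that invertibility and superlinearity hold uniformly in time. We only need the following.

\begin{Assumption}\label{a3}
The sets $A^i$ are closed, $\Sigma^{-1}$ is bounded, and $|b_t(a)|\leq C(1+|a|)$. Moreover $\sup_tk^i_t(u)<\infty$ for each $u\in A^i$, and $\inf_tk^i_t(u)/|u|\to\infty$ as $|u|\to\infty$ in $A^i$.
\end{Assumption}

\begin{Lemma}\label{exist}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, some Borel pair $(z^\star,a^\star)$ solves \eqref{static} for almost every $t$. Every such pair is essentially bounded and is a plan.
\end{Lemma}

\begin{proof}
The set $A^\star_t(0)$ consists of the matrices whose columns minimize the costs. It is non-empty, and its elements and their costs are bounded uniformly in $t$. So the supremum in \eqref{static} is at least $-C$. On the other hand, $\beta_t(z,a)\leq C-|a|-|z|^2/C$, and the constraint set is closed. The maximum is therefore attained, and maximizers are bounded uniformly in $t$. So are their costs, since $\sum_ik^i\leq p\cdot b-\beta$. Any Borel choice of maximizers is thus a plan.

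Finally, the set $\{(t,z,a):a\in A^\star_t(z)\}$ is Borel, being defined by countably many inequalities. A Borel function which attains its maximum on each section of a Borel set has a universally measurable maximizer \cite[Proposition 7.50]{bs}. We modify it on a null set to make it Borel.
\end{proof}

If in addition the data do not depend on time, the plan can be taken constant, and $\xi^\star$ is an affine function of $X_T$.

\subsection{Comparison with the original statement}

\begin{Remark}
When $A^\star_t(z)=\{a^\star_t(z)\}$, problem \eqref{static} is the maximization of $\beta_t(z,a^\star_t(z))$ over $z$, as in \cite[Theorem 4.2]{ep}. Our formulas correct three misprints there. The volatility should be transposed. The Principal's exposure is $p-z\1_N$, not $p+z^\top\1_N$. The term $-\int z^{\star i}\cdot b\,dt$, present in the proof, is missing from the statement.

As a check, take $N=1$, $A=\R$, $\gamma=0$, $b=a$ and $k=a^2/2$. We find the classical value
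$$z^\star_t=a^\star_t=\frac{1+R_P\Sigma_t^2}{1+(R_1+R_P)\Sigma_t^2}.$$
If $\Sigma_t=t$ for $t>0$, this effort is not admissible. So the requirement that the maximizers form a plan does not follow from assumptions made pointwise in time.
\end{Remark}

\begin{Remark}\label{rem}
A positive $\Q$-martingale $S$ satisfies a reverse H\"older inequality if $\E^\Q[(S_T/S_\tau)^q|\Fc_\tau]\leq C$ for some $q>1$ and all stopping times $\tau$. In \cite{ep}, attention is restricted to the set ${\rm NA}(\xi)$ of equilibria $a$ for which each $e^{-R_iV^i}$ satisfies one under $\P^a$. The Principal then chooses among the elements of ${\rm NA}(\xi)$ that are best for an order $\succeq$ agreed on by the Agents.

The bound \eqref{front} holds whatever this order is. Also $a^\star\in{\rm NA}(\xi^\star)$, because its exposure is deterministic. So $\xi^\star$ is optimal in that formulation as soon as $a^\star$ is among the $\succeq$-best elements of ${\rm NA}(\xi^\star)$. The proof in \cite{ep} takes this last point for granted, and we examine it in Section \ref{sel}.

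Since constants can be added to $\xi^\star$, inequality \eqref{front} describes the whole Pareto frontier. It therefore also covers the Lagrangian form of the problem used in \cite{ep}.
\end{Remark}

\section{Complements on Nash equilibria}\label{s5}

The set ${\rm NA}(\xi)$ is defined by a reverse H\"older inequality, so statements about it call for BMO norms. For $\Q$ equivalent to $\P$, let
$$\No\eta_\Q^2:=\sup_\tau\Big\|\E^\Q\Big[\int_\tau^T|\eta_t|^2dt\,\Big|\,\Fc_\tau\Big]\Big\|_\infty.$$
We use two facts from Kazamaki \cite[Theorems 2.3, 3.1, 3.4 and 3.6]{kaz}, in which $W^\Q$ is a $\Q$-Brownian motion.
\begin{itemize}
\item[(K1)] $\No\eta_\Q<\infty$ if and only if $\Ec(\int\eta\cdot dW^\Q)$ is a $\Q$-martingale satisfying a reverse H\"older inequality.
\item[(K2)] In that case, if $d\Q'=\Ec(\int\eta\cdot dW^\Q)_T\,d\Q$, the norms $\No\cdot_\Q$ and $\No\cdot_{\Q'}$ are equivalent.
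\end{itemize}

\subsection{The link with multidimensional quadratic BSDEs}

Here the data may depend on the output. Given $\xi$, we say that $(Y,Z)$ is a \emph{solution generating} $a$ if $a_t\in A^\star_t(Z_t)$ a.e. and, for all $i$,
\begin{equation}\label{bsde}
Y^i_t=\xi^i+\Gamma_i(X_T)+\int_t^T\Big(h^i_s(Z^i_s,a_s)-\frac{R_i}2|\Sigma_s^\top Z^i_s|^2\Big)ds-\int_t^TZ^i_s\cdot dX_s.
\end{equation}
For $a\in\Ac$, equation \eqref{bsde} says exactly that $Y^i-K^i(a)$ ends at $G^i(\xi,a)$ and has characteristics $(Y^i_0,Z^i,0)$ for $(a,R_i)$.

\begin{Theorem}\label{thbsde}
Let Assumption \ref{a1} hold, let $\xi$ be a contract and let $a\in\Ac$.

\noindent $(i)$ If $a$ is a Nash equilibrium, then $Y^i:=V^i+K^i(a)$ and the exposure $Z$ form a solution generating $a$.

\noindent $(ii)$ If a solution with $\sup_t|Y_t|\in M^\phi$ generates $a$, then $a$ is a Nash equilibrium and this solution is the one in $(i)$.

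\noindent $(iii)$ Suppose that
\begin{equation}\label{gr}
|\Sigma_t^{-1}b_t(\alpha)|\leq C(1+|\Sigma_t^\top z|)\quad\text{whenever }\alpha\in A^\star_t(z).
\end{equation}
Then $a\in{\rm NA}(\xi)$ if and only if $a$ is generated by a solution with $\No{\Sigma^\top Z}_\P<\infty$. That solution is determined by $a$.
\end{Theorem}

\begin{proof}
$(i)$ This is Proposition \ref{nash}.

$(ii)$ Let $\tilde a\in\Ac$ differ from $a$ only in column $i$. The process $Y^i-K^i(\tilde a)$ has characteristics \eqref{dev}, with non-positive third entry. Lemma \ref{lem}$(iii)$ with $\Lambda=\sup_t|Y_t|+K^i_T(\tilde a)$ gives $c_i(\xi,\tilde a)\leq Y^i_0$. For $\tilde a=a$ it gives $Y^i-K^i(a)=V^i$, and in particular $Y^i_0=c_i(\xi,a)$.

$(iii)$ If $a\in{\rm NA}(\xi)$, then (K1) and \eqref{gr} show that $\No{\Sigma^\top Z}_{\P^a}$ and $\No{\theta^a}_{\P^a}$ are finite. Since $d\P/d\P^a=\Ec(-\int\theta^a\cdot dW^a)_T$, (K2) gives $\No{\Sigma^\top Z}_\P<\infty$.

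Conversely, if $\No{\Sigma^\top Z}_\P<\infty$, then $\No{\theta^a}_\P<\infty$. As $Z^i\cdot b(a)=\Sigma^\top Z^i\cdot\theta^a$, conditioning \eqref{bsde} under $\P$ gives
$$|Y^i_t|\leq C+\E\big[|\xi^i+\Gamma_i(X_T)|+K^i_T(a)\,\big|\,\Fc_t\big].$$
By Jensen's and Doob's inequalities, $\sup_t|Y_t|\in M^\phi$, so $(ii)$ applies. The reverse H\"older inequality follows from (K2) and (K1).
\end{proof}

Part $(iii)$ is the correspondence of \cite[Theorem 4.1]{ep}, with two provisos: the effort must be admissible, and \eqref{gr} must hold. Neither can be omitted.

\begin{Example}
Take $N=1$, $\Sigma=R_1=1$, $\Gamma_1=0$, $k=a^2/2$ and $T=2$.

(a) Let $A=\R$ and $b=a$, so that $a=Z$ and the generator vanishes. Let $\xi$ be the value of $\int_0^t(T-s)^{-1/2}dW_s$ when it first leaves $(-1,1)$. The solution $Y_t=\E[\xi|\Fc_t]$ has $\No Z_\P\leq1$. But $\int_0^TZ_t^2dt$ has the law of the Brownian exit time from $(-1,1)$, so it is not in $M^\phi$, and $a\notin\Ac$.

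(b) Let $A=\{0\}$ and $b=x$. The only effort $a=0$ is admissible. Indeed, $\E[(D^a_T)^q]$ is the mean of $\exp(\frac{q^2-q}2\int_0^TX_t^2dt)$ for the Gaussian diffusion with drift $qx$, which is finite for $q$ near $1$. Let $\sigma$ be the first time after $1$ at which $|X_t-X_1|=1$, capped at $2$. Put $Z:=\sqrt{X_1}$ on $(1,\sigma]$ if $X_1\geq2$, and $Z:=0$ otherwise. Then
$$\xi:=\int_0^TZ_t\,dW^a_t+\frac12\int_0^TZ_t^2\,dt$$
satisfies $|\xi|\leq C(1+|X_1|^{3/2})$, so it is a contract. Where $Z\neq0$, the output has drift at least $Z^2/2$ under $\P^a$ and stays in an interval of length $2$. Hence $\No Z_{\P^a}^2\leq4$. By (K1), $Z$ is the exposure and $a\in{\rm NA}(\xi)$.

However, $\E[\int_1^2Z_t^2dt|\Fc_1]$ is a positive multiple of $X_1$ on $\{X_1\geq2\}$, so $\No Z_\P=\infty$. No other solution $(Y',Z')$ has $\No{Z'}_\P<\infty$. Such a solution would satisfy $|Y'_t|\leq\E[|\xi|\,|\Fc_t]+C(1+|X_t|)$, and Theorem \ref{thbsde}$(ii)$ would force $Z'=Z$.
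\end{Example}

\subsection{The choice among equilibria}\label{sel}

Uniqueness in the static game does not imply uniqueness in the dynamic one, as Wang \cite{wang} shows for a linear-quadratic game with bounded payoffs. For the linear contract, a Lipschitz condition is enough.

\begin{Proposition}\label{uniq}
In the setting of Theorem \ref{main}, let Assumption \ref{a3} hold. Suppose that $b_t$ is Lipschitz, uniformly in $t$, and that $|\alpha-a^\star_t|\leq C|z-z^\star_t|$ whenever $\alpha\in A^\star_t(z)$. Then ${\rm NA}(\xi^\star)=\{a^\star\}$. Hence $\xi^\star$ is optimal in the formulation of Remark \ref{rem} for every order $\succeq$.
\end{Proposition}

\begin{proof}
Let $a\in{\rm NA}(\xi^\star)$ have exposure $Z$, and put $\Delta:=Z-z^\star$. By Lemma \ref{exist}, $z^\star$ is bounded. By (K1), $\No\Delta_{\P^a}<\infty$, and by Proposition \ref{nash}, $|a-a^\star|\leq C|\Delta|$.

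Fix $i$. Let $\delta:=h^i(z^{\star i},a)-h^i(z^{\star i},a^\star)$ and $\hat a:=a^{\star i}\otimes_ia$. The relations $a\in A^\star(Z)$ and $a^\star\in A^\star(z^\star)$ give
$$z^{\star i}\cdot\big(b(\hat a)-b(a^\star)\big)+\Delta^i\cdot\big(b(\hat a)-b(a)\big)\leq\delta\leq z^{\star i}\cdot\big(b(a)-b(a^i\otimes_ia^\star)\big).$$
By \eqref{dev}, the process with characteristics $(L^i,z^{\star i},\delta)$ for $(a,R_i)$ has the same terminal value as $V^i$. Subtracting it from $V^i$ gives a process $U$ with
$$U_T=0,\qquad dU_t=\zeta_t\cdot dW^a_t+g_t\,dt,\qquad\zeta:=\Sigma^\top\Delta^i,\qquad|g|\leq C|\Delta|(1+|\zeta|).$$
Write $g=r+\lambda\cdot\zeta$ with $r:=g/(1+|\zeta|^2)$ and $\lambda:=r\zeta$. Then $|r|+|\lambda|\leq C|\Delta|$. Under $d\Q:=\Ec(-\int\lambda\cdot dW^a)_T\,d\P^a$ we have $dU=\zeta\cdot dW^\Q+r\,dt$.

Suppose that $U_s=0$ at a deterministic time $s$, and let $I:=[(s-\eps)^+,s]$. For a stopping time $\tau$ in $I$, take conditional variances in $\int_\tau^s\zeta\cdot dW^\Q=-U_\tau-\int_\tau^sr\,dt$. This gives
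$$\E^\Q\Big[\int_\tau^s|\zeta_t|^2dt\,\Big|\,\Fc_\tau\Big]\leq C\eps\,\E^\Q\Big[\int_\tau^s|\Delta_t|^2dt\,\Big|\,\Fc_\tau\Big].$$
By (K2), $\No{\Delta^i\1_I}^2_{\P^a}\leq C\eps\No{\Delta\1_I}^2_{\P^a}$, with $C$ independent of $s$ and $\eps$. Start at $s=T$, sum over $i$, and fix $\eps$ small. Then $\Delta$ and all the processes $U$ vanish on $I$. Finitely many such steps give $\Delta=0$, and so $a=a^\star$ a.e.
\end{proof}

The proposition covers the linear-quadratic benchmark of \cite{ep}, where the static equilibrium is unique and linear in $z$. In general, the Agents may all prefer an equilibrium other than the recommended one. This is known in static models, see Demski and Sappington \cite{ds} and Mookherjee \cite{mook}, and it also occurs here.

\begin{Example}
Take $N=3$, $T=1$, $\Sigma$ the identity, $\gamma=0$ and all risk aversions equal to $1$. Let $A^i=\{0,\1_3\}$ and $k^i(u)=|u|^2/3$, so that working costs $1$. When $n$ Agents work, let $b=\varphi(n)\1_3$, where
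$$\varphi(0)=\varphi(1)=0,\qquad\varphi(2)=-1,\qquad\varphi(3)=6/5.$$
This drift extends to a smooth Lipschitz map, and $0\in A^\star(z)$ for every $z$.

The unconstrained maximum of $\beta$ is reached when everybody works and $z^{\star i}=\1_3/4$. Each Agent then has $h^i=-1/10$, and would get $-3/4$ by stopping alone. So this plan solves \eqref{static}. Its contract $\xi^\star$ is also the linear contract of the plan $(z^\star,0)$, with $1/10$ added to each payment. Hence $0\in{\rm NA}(\xi^\star)$ and $c_i(\xi^\star,0)=L^i+1/10$.

Suppose that the Agents rank equilibria by $\sum_ic_i$. If ${\rm NA}(\xi^\star)$ has no best element, $\xi^\star$ is not admissible in \cite{ep}. If $a$ is a best element, subtract $c_i(\xi^\star,a)-L^i$ from each $\xi^{\star i}$. This preserves the equilibria and their ranking, ensures \eqref{part}, and saves the Principal at least $3/10$. In either case $\xi^\star$ is not optimal for this order.
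\end{Example}

\begin{thebibliography}{99}
\small

\bibitem{bs} Bertsekas, D.P., Shreve, S.E. (1978). Stochastic optimal control: the discrete time case, {\sl Academic Press}, New York.

\bibitem{cpt} Cvitani\'c, J., Possama\"i, D., Touzi, N. (2018). Dynamic programming approach to principal-agent problems, {\sl Finance and Stochastics}, 22:1--37.

\bibitem{ds} Demski, J.S., Sappington, D. (1984). Optimal incentive contracts with multiple agents, {\sl Journal of Economic Theory}, 33:152--171.

\bibitem{ep} Elie, R., Possama\"i, D. (2016). Contracting theory with competitive interacting Agents, {\sl arXiv:1605.08099}.

\bibitem{hs} Hern\'andez-Santib\'a\~nez, N. (2022). Principal-Multiagents problem under equivalent changes of measure: general study and an existence result, {\sl arXiv:2208.11575}.

\bibitem{hm} Holmstr\"om, B., Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives, {\sl Econometrica}, 55(2):303--328.

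\bibitem{ht} Huang, Y., Touzi, N. (2026). Backward SDE characterization of the finite horizon Principal-Agent problem, {\sl arXiv:2608.22818}.

\bibitem{kaz} Kazamaki, N. (1994). Continuous exponential martingales and BMO, {\sl Lecture Notes in Mathematics} 1579, Springer, Berlin.

\bibitem{koo} Koo, H.K., Shim, G., Sung, J. (2008). Optimal multi-agent performance measures for team contracts, {\sl Mathematical Finance}, 18(4):649--667.

\bibitem{mr} Martin, J., R\'eveillac, A. (2018). Analysis of the Risk-Sharing Principal-Agent problem through the Reverse-H\"older inequality, {\sl arXiv:1809.07040}.

\bibitem{mook} Mookherjee, D. (1984). Optimal incentive schemes with many agents, {\sl Review of Economic Studies}, 51:433--446.

\bibitem{san1} Sannikov, Y. (2007). Games with imperfectly observable actions in continuous time, {\sl Econometrica}, 75(5):1285--1329.

\bibitem{san2} Sannikov, Y. (2008). A continuous-time version of the principal-agent problem, {\sl Review of Economic Studies}, 75:957--984.

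\bibitem{ss} Sch\"attler, H., Sung, J. (1993). The first-order approach to the continuous-time principal-agent problem with exponential utility, {\sl Journal of Economic Theory}, 61:331--371.

\bibitem{wang} Wang, S. (2026). Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, {\sl arXiv:2609.29762}.

\end{thebibliography}
\end{document}
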